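# GAUSS-SEIDEL AND ARROW-HURWICZ METHODS FOR MONOTONE COMPLEMENTARITY PROBLEMS WITH A CONSTANT SKEW-SYMMETRIC PART

Claude

*Autonomous unpublished manuscript*

**Abstract** The classical theory of the projected Gauss-Seidel method for asymmetric problems needs either weak asymmetry or steps proportional to the modulus of strong monotonicity. In this paper, we study solvable complementarity problems and variational inequalities whose mapping is a skew-symmetric linear map plus the Lipschitz gradient of a convex function. The skew part is treated in the Gauss-Seidel manner, without extrapolation. Under one matrix inequality, which does not involve the modulus, we prove that the averaged iterates have gap $O(1/N)$ and that the iterates converge linearly in the strongly monotone case. For general splittings the constant in this inequality is sharp. Every positive definite linear complementarity problem with condition number $\kappa$ is solved in $O(\kappa\log n)$ sweeps per digit, whereas the projection method and ordinary projected SOR may need order $\kappa^2$. We also show that the Arrow-Hurwicz method with steps $\tau,\sigma$ converges on all strongly convex-strongly concave problems with bilinear coupling exactly when $\tau\sigma\|A\|^2\le2$, where $A$ is the coupling matrix.

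## 1. Introduction

The complementarity problem for a mapping $F:R^n\to R^n$ asks for a vector $x$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1}$$

We study the inclusion

$$0\in F(x)+\partial g(x),\qquad F(x)=Sx+\nabla h(x), \tag{2}$$

where $S$ is skew-symmetric, $h$ is convex with Lipschitz gradient, and $g$ is closed, proper and convex. It reduces to (1) when $g$ is the indicator function of $R^n_+$. Every monotone linear complementarity problem (LCP) has this form. So does every convex-concave saddle point problem with bilinear coupling.

Taji and Fukushima [13] tested a descent method and a Newton method on problems of this kind, increasing the size of $S$. The descent method slowed down sharply. For the Newton subproblems they wanted a solver that exploits sparsity and accepts any starting point. They tried the projected Gauss-Seidel method, which was very fast for weak asymmetry and failed otherwise. This raises two questions. How much damping does a Gauss-Seidel sweep need? And is it still faster than a projection step once it is damped?

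For symmetric LCPs, convergence of splitting methods rests on the decrease of a potential [6]. For asymmetric problems, the classical results use diagonal dominance or norm contraction [1, 6, 12]. Dominance fails when $S$ is large. Contraction requires steps of order $\mu/\|S\|^2$, where $\mu$ is the modulus of strong monotonicity, and gives an iteration bound quadratic in $\|S\|/\mu$. Much longer steps are possible for linear equations [8]. They are also possible under constraints if the method is changed by extrapolation, as in [4, 5, 14].

With two blocks, the method without extrapolation is that of Arrow and Hurwicz [2, 20], also called alternating gradient descent-ascent. Chambolle and Pock [4] obtained the rate $O(1/\sqrt N)$ for it under a boundedness assumption. He et al. [7] proved convergence when one step is restricted by a strong convexity modulus. For unconstrained problems with condition number $\kappa$, the local complexity is $O(\kappa)$ [17], and a global bound $O(\kappa^{3/2})$ holds even for nonlinear coupling [9]. For matrix games, Nan et al. [11] proved the rate $O(1/N)$ when there is an interior equilibrium, and locally otherwise. They also gave numerical evidence for general constraint sets.

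In this paper we analyze the iteration

$$0\in F(x^{k-1})+B(x^k-x^{k-1})+\partial g(x^k),\qquad B-B^T=S, \tag{3}$$

under the condition that the Hermitian matrix

$$B+B^T-H-\mathrm iS\quad\text{is positive definite.} \tag{4}$$

Here $H$ bounds the curvature of $h$, and $\mathrm i=\sqrt{-1}$. If (2) is solvable, we show that the iterates are bounded and that their averages have gap $O(1/N)$. Under strong monotonicity we obtain an iteration bound linear in $1/\mu$. The results cover projected SOR when the symmetric part of the matrix is diagonal, as in the Gauss-Seidel experiments of [13]. They also give the exact step size threshold of the Arrow-Hurwicz method on strongly convex-strongly concave problems.

The proof uses a multiplier of the type introduced by Zames and Falb [16] and Willems and Brockett [15], and applied to optimization by Lessard et al. [10]. The new ingredient is an explicit multiplier, with infinitely many past and future terms, which cancels the skew part exactly on a whole band of frequencies.

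## 2. Splitting method

In this section, we describe the method and reduce its analysis to the summability of one sequence.

We write $\preceq$ for the order of Hermitian matrices and $\|x\|_Q^2=\bar x^TQx$. Let $H\succeq0$ be a real symmetric matrix such that, for all $x,y\in R^n$,

$$E_h(y,x):=h(y)-h(x)-\nabla h(x)^T(y-x)\le\tfrac12\|y-x\|_H^2. \tag{5}$$

**Algorithm 1:**

Choose $x^0\in R^n$ and a matrix $B$ such that $B-B^T=S$ and $Q:=B+B^T\succ0$;
**for** $k=1,2,\ldots$ **do**
  find $x^k$ and $p^k\in\partial g(x^k)$ with $F(x^{k-1})+B(x^k-x^{k-1})+p^k=0$
**endfor**

Each subproblem is strongly monotone and has a unique solution. Let $L$ be the strictly lower triangular part of $S$, so that $S=L-L^T$. For problem (1) and $B=\delta I+L$, one iteration is the sweep

$$x_j^k=\max\Big(0,\ x_j^{k-1}-\frac1\delta\Big(F_j(x^{k-1})+\sum_{l<j}S_{jl}(x_l^k-x_l^{k-1})\Big)\Big),\quad j=1,\ldots,n. \tag{6}$$

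Condition (4) is equivalent to

$$H+\mathrm iS\preceq\gamma Q\quad\text{for some }\gamma\in[0,1). \tag{7}$$

In Sections 2 and 3 we assume that (7) holds and that (2) has a solution $x^*$. Replacing $\gamma$ by $\gamma'=(2+\gamma)/3$ and $H$ by $H+(\gamma'-\gamma)Q$ preserves (5) and (7). Hence in the proofs we may suppose that $H\succ0$ and $2/3\le\gamma<1$.

Inequality (7) and its complex conjugate give

$$\pm\mathrm iS\preceq\gamma Q-H,\qquad H\preceq\gamma Q,\qquad\|Sx\|_{Q^{-1}}\le\|x\|_Q. \tag{8}$$

We also use the following standard consequence of convexity and (5):

$$E_h(y,x)\ge\tfrac12\|\nabla h(y)-\nabla h(x)\|_{H^{-1}}^2. \tag{9}$$

For $x,u\in\operatorname{dom}g$, define the gap

$$G(x,u)=(g+h)(x)-(g+h)(u)+x^TSu.$$

It is convex and lower semicontinuous in $x$. Since $x^TSu=(x-u)^TSx$, a point $x$ solves (2) if and only if $G(x,u)\le0$ for all $u$. Since $G(x,u)=-G(u,x)$, we have $G(x,x^*)\ge0$.

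**Lemma 1** *The mapping $\Psi(x)=B^Tx-\nabla h(x)$ satisfies $\|\Psi(y)-\Psi(x)\|_{Q^{-1}}\le\|y-x\|_Q$. Moreover, $\|x^1-x^*\|_Q\le2\|x^0-x^*\|_Q$, and for $k\ge1$,*

$$\|F(x^k)+p^k\|_{Q^{-1}}\le\|x^k-x^{k-1}\|_Q,\qquad G(x^k,u)\le\|x^k-x^{k-1}\|_Q\,\|x^k-u\|_Q. \tag{10}$$

**Proof.** Let $d=y-x$ and $q=\nabla h(y)-\nabla h(x)$. By (8) and (9), $q^Td\ge\|q\|_{H^{-1}}^2\ge\|q\|_{Q^{-1}}^2$. Hence $\|\frac12Qd-q\|_{Q^{-1}}\le\frac12\|d\|_Q$. Since $B^T=(Q-S)/2$, the first assertion follows from (8).

The iteration can be written as

$$Bx^k+p^k=\Psi(x^{k-1}). \tag{11}$$

With $p^*=-F(x^*)\in\partial g(x^*)$, we have $B(x^1-x^*)+p^1-p^*=\Psi(x^0)-\Psi(x^*)$. Taking the inner product with $x^1-x^*$ gives the second assertion.

Finally, (11) gives $F(x^k)+p^k=\Psi(x^{k-1})-\Psi(x^k)$, and convexity gives $G(x^k,u)\le(x^k-u)^T(F(x^k)+p^k)$. These imply (10). □

For $k\ge2$, define the defect $\Delta_k=\Delta_k^g+\Delta_k^h$ by

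$$\Delta_k^g=g(x^{k-1})-g(x^k)+(p^k)^T(x^k-x^{k-1})\ge0,\qquad\Delta_k^h=E_h(x^k,x^{k-1})\ge0.$$

**Lemma 2** *For $k\ge2$ and $u\in\operatorname{dom}g$,*

$$2G(x^{k-1},u)+2G(x^k,u)\le\|x^{k-1}-u\|_Q^2-\|x^k-u\|_Q^2+2\Delta_k. \tag{12}$$

**Proof.** With $z=(x^{k-1}+x^k)/2$, the iteration reads

$$\tfrac12Q(x^k-x^{k-1})+Sz+p^k+\nabla h(x^{k-1})=0.$$

Take the inner product with $z-u$. The first term gives $\frac14(\|x^k-u\|_Q^2-\|x^{k-1}-u\|_Q^2)$, and the second gives $z^TSu$. By convexity,

$$\begin{aligned}(z-u)^Tp^k&\ge\tfrac12\big(g(x^{k-1})+g(x^k)-\Delta_k^g\big)-g(u),\\(z-u)^T\nabla h(x^{k-1})&\ge\tfrac12\big(h(x^{k-1})+h(x^k)-\Delta_k^h\big)-h(u).\end{aligned}$$

Adding these relations yields (12). □

Thus only the defects can increase the distance to a solution. For problem (1), $\Delta_k^g$ is positive whenever a positive variable is cut off at zero by a nonzero multiplier. The iterates may circulate forever, so we cannot control the defects by the lengths of the steps.

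## 3. Global convergence

In this section, we show that the defects are nevertheless summable, and deduce the convergence theorem.

### 3.1. Construction of a multiplier

**Lemma 3** *Let $\pi/6\le\alpha<\pi/4$. There are numbers $\lambda>0$ and $a_j\ge0$, indexed by the nonzero integers, with $a_1>0$ and $\lambda+\sum_ja_j\le1$, such that*

$$m(\phi)=\lambda+\sum_ja_j(1-e^{-2\mathrm ij\phi}),\qquad\psi(\phi)=\operatorname{Im}\big(e^{\mathrm i\phi}m(\phi)\big)$$

*satisfy, for $0\le\phi\le\pi$,*

$$\psi(\phi)=0\ \text{ if }\phi\notin[\alpha,\pi-\alpha],\qquad0\le\psi(\phi)\le\sin\phi\,\operatorname{Re}m(\phi). \tag{13}$$

**Proof.** Put $\nu=\pi/(\pi-2\alpha)$. Then $3/2\le\nu<2$ and $\nu\alpha<\pi/2$. Let $w$ be the $2\pi$-periodic function equal to $\cos\nu(|\phi|-\alpha)$ on $[-\pi,\pi]$. It satisfies $w''+\nu^2w=0$ except at $0$ and $\pi$, where $w'$ jumps by $2\nu\sin\nu\alpha$ and $-2\nu\sin\nu\alpha$, respectively. Its Fourier series is therefore given by

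$$2c\,w(\phi)=\sum_{l\text{ odd}}\frac{\nu^2-1}{\nu^2-l^2}\,e^{\mathrm il\phi},\qquad c=\frac{\pi(\nu^2-1)}{4\nu\sin\nu\alpha},$$

where $l$ takes both signs. Define

$$Z(\phi)=\sum_{l\text{ odd}}z_le^{\mathrm il\phi},\qquad z_l=\frac{\nu^2-1}{4(\nu^2-l^2)}\Big(1+\frac{\sin l\alpha}{\sin\alpha}\Big)^2.$$

Then $z_1=1$, $z_{-1}=0$, and $z_l\le0$ for $|l|\ge3$. Expanding the square gives

$$\operatorname{Im}Z(\phi)=\frac{c\,(w(\phi-\alpha)-w(\phi+\alpha))}{2\sin\alpha},\qquad\operatorname{Re}Z(\phi)=\frac c2\Big(w(\phi)+\frac{W(\phi)}{4\sin^2\alpha}\Big), \tag{14}$$

where $W(\phi)=2w(\phi)-w(\phi+2\alpha)-w(\phi-2\alpha)$. As $W(0)=0$, we have $Z(0)=\frac c2\cos\nu\alpha>0$.

Let $\varrho=\sin\nu\alpha/\sin\alpha$ and $\eta=\min(Z(0)/3,\ c\varrho/50)$, and set

$$m(\phi)=e^{-\mathrm i\phi}\big(Z(\phi)-2\eta\cos\phi\big).$$

This has the required form, with $a_1=\eta$, $a_j=-z_{1-2j}$ for $j\ne0,1$, $\lambda=Z(0)-2\eta>0$, and $\lambda+\sum_ja_j=1-\eta$. Also $\psi=\operatorname{Im}Z$.

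Both $\psi$ and $\operatorname{Re}m$ are invariant under $\phi\mapsto\pi-\phi$, so it suffices to check (13) on $[0,\pi/2]$. If $0\le\phi\le\alpha$, then $w(\phi\pm\alpha)=\cos\nu\phi$. Hence $\psi=0$, while $\operatorname{Re}m\ge\lambda$.

Now let $\alpha\le\phi\le\pi/2$ and $t=\pi/2-\phi$. Then $0\le\nu t\le\pi/2$ and $\nu(\phi-\alpha)=\pi/2-\nu t$. From (14),

$$w(\phi)=\sin\nu t,\qquad\psi(\phi)=c\varrho\cos\nu t\ge0.$$

If $\phi\ge2\alpha$, then $W(\phi)=4\sin^2(\nu\alpha)w(\phi)$. If $\phi\le2\alpha$, then $w(\phi-2\alpha)=w(\phi)$, and

$$W(\phi)=2\sin\nu\alpha\,\sin\nu\phi\ge2\sin^2(\nu\alpha)w(\phi)$$

by the addition formula for $\sin(\nu\alpha+\nu(\phi-\alpha))$. In both cases

$$\operatorname{Re}Z(\phi)\ge\frac c2\Big(1+\frac{\varrho^2}2\Big)\sin\nu t\ge\frac{c\varrho}{\sqrt2}\sin\nu t.$$

On the other hand, $\tan\nu t\ge\nu\tan t$ gives $\psi\cot\phi\le\frac23c\varrho\sin\nu t$. Moreover, $\cos\phi=\sin t\le\sin\nu t$. Since $1/\sqrt2>2/3+1/25$, the number $\chi=\operatorname{Re}Z-2\eta\cos\phi$ satisfies $\chi\ge\psi\cot\phi$. Consequently

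$$\operatorname{Re}m=\chi\cos\phi+\psi\sin\phi\ge\psi/\sin\phi.\qquad\square$$

### 3.2. Summability of the defects

**Proposition 1** *Let $r=\|x^0-x^*\|_Q$. There is a constant $C$, depending only on $\gamma$, such that*

$$\sup_k\|x^k-x^*\|_Q\le Cr,\qquad\sum_{k\ge2}\Delta_k\le Cr^2.$$

**Proof.** Translate $x^*$ to the origin, and replace $h$ and $g$ by

$$E_h(x^*+x,x^*)\quad\text{and}\quad g(x^*+x)-g(x^*)+F(x^*)^Tx.$$

This preserves the iteration and the defects. We may thus suppose that $x^*=0$, and that $g$ and $h$ are nonnegative and vanish at $0$. Take the numbers of Lemma 3 for $\alpha=\arctan\gamma$, and fix $N\ge2$.

We first extend the iterates to a two-sided sequence. Set $y^k=0$ for $k\le0$ and $y^k=x^k$ for $1\le k\le N$. Choose the remaining terms so that

$$v^k:=\lambda y^k+\sum_ja_j(y^k-y^{k-j})$$

vanishes for $k>N$. With $a=\sum_ja_j$, this means

$$y^k=\frac1{\lambda+a}\sum_ja_jy^{k-j},\qquad k>N. \tag{15}$$

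The right-hand side is a contraction in $\ell^1$ with ratio $\vartheta=a/(\lambda+a)<1$. So (15) has a solution, obtained by successive substitution from zero.

Each substitution keeps all terms in the convex hull of $0,x^1,\ldots,x^N$. By Jensen's inequality and $g(0)=0$, it also preserves the bound $\sum_kg(y^k)\le(1-\vartheta)^{-1}\sum_{k=1}^Ng(x^k)$. Both properties pass to the limit, the second by lower semicontinuity. Put $q^k=\nabla h(y^k)$. Then $y^k$, $q^k$, $g(y^k)$ and $h(y^k)$ are all absolutely summable.

Next we estimate the contribution of $g$. Let

$$\Gamma_k=\lambda g(y^k)+\sum_ja_j\big(g(y^k)-g(y^{k-j})\big).$$

The sum of $\Gamma_k$ over all integers is $\lambda\sum_kg(y^k)\ge0$. Clearly $\Gamma_k\le0$ for $k\le0$. By (15) and Jensen's inequality, the same holds for $k>N$. Hence $\sum_{k=1}^N\Gamma_k\ge0$.

For $1\le k\le N$, the subgradient inequality gives $(p^k)^Tv^k\ge\Gamma_k$. When $k\ge2$, the term $j=1$ contributes the additional amount $a_1\Delta_k^g$. Therefore

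$$\sum_{k=1}^N(p^k)^Tv^k\ge a_1\sum_{k=2}^N\Delta_k^g. \tag{16}$$

For the other terms we use Parseval's identity. Write $\hat y(\phi)=\sum_ky^ke^{-2\mathrm ik\phi}$, and let $\int$ denote the mean over $\phi\in[0,\pi]$. Then $\hat v=m\hat y$, and

$$B-e^{-2\mathrm i\phi}B^T=\mathrm ie^{-\mathrm i\phi}(\sin\phi\,Q-\mathrm i\cos\phi\,S).$$

The matrix in parentheses is Hermitian, and $\operatorname{Re}(\mathrm ie^{-\mathrm i\phi}\bar m)=\psi$. Thus

$$\sum_k(By^k-B^Ty^{k-1})^Tv^k=\int\psi\ \bar{\hat y}^T(\sin\phi\,Q-\mathrm i\cos\phi\,S)\,\hat y. \tag{17}$$

To treat $h$, let $\tilde v^k=\lambda y^k+\sum_ja_j(y^k-y^{k+j})$, whose transform is $\bar m\hat y$. The values of $h$ cancel on summation, so

$$J:=\sum_k(q^k)^T\tilde v^k=\lambda\sum_k(q^k)^Ty^k+\sum_ja_j\sum_kE_h(y^{k+j},y^k).$$

All terms on the right are nonnegative. Keeping only those with $j=1$ gives the first bound below, and applying (9) to all of them gives the second:

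$$J\ge a_1\sum_{k=2}^N\Delta_k^h,\qquad J\ge\int\operatorname{Re}m\ \|\hat q\|_{H^{-1}}^2. \tag{18}$$

The sequence $v^{k+1}-\tilde v^k$ has transform $(e^{2\mathrm i\phi}m-\bar m)\hat y=2\mathrm ie^{\mathrm i\phi}\psi\hat y$. Using (13) and (18), we obtain

$$\begin{aligned}\sum_k(q^{k-1})^Tv^k&\ge J-\int2\psi\,\|\hat q\|_{H^{-1}}\|\hat y\|_H\\&\ge J-\gamma\int\frac{\psi}{\sin\phi}\|\hat q\|_{H^{-1}}^2-\frac1\gamma\int\psi\sin\phi\,\|\hat y\|_H^2\\&\ge(1-\gamma)J-\frac1\gamma\int\psi\sin\phi\,\|\hat y\|_H^2.\end{aligned} \tag{19}$$

Wherever $\psi\ne0$ we have $\sin\phi\ge\gamma|\cos\phi|$. There (8) gives

$$\sin\phi\,(Q-H/\gamma)-\mathrm i\cos\phi\,S\succeq(\sin\phi-\gamma|\cos\phi|)(Q-H/\gamma)\succeq0.$$

Adding (17) and (19), we conclude that

$$\sum_k\big(By^k-\Psi(y^{k-1})\big)^Tv^k\ge(1-\gamma)J. \tag{20}$$

Finally we use the iteration. By (11), the vector $By^k-\Psi(y^{k-1})$ equals $\Psi(x^0)-p^1$ for $k=1$ and $-p^k$ for $2\le k\le N$. It is zero for $k\le0$, and $v^k=0$ for $k>N$. Hence (16), (18) and (20) yield

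$$(1-\gamma)a_1\sum_{k=2}^N\Delta_k\le\Psi(x^0)^Tv^1\le2rX,\qquad X:=\max_{1\le k\le N}\|x^k\|_Q. \tag{21}$$

The last step uses Lemma 1 and $\|v^1\|_Q\le(\lambda+2a)X\le2X$.

Summing (12) with $u=0$, and using $\|x^1\|_Q\le2r$, gives

$$X^2\le4r^2+2\sum_{k=2}^N\Delta_k\le4r^2+\frac{4rX}{(1-\gamma)a_1}.$$

Therefore $X\le\big(2+\frac4{(1-\gamma)a_1}\big)r$. Since $N$ is arbitrary and $a_1$ depends only on $\gamma$, this bound and (21) prove the proposition. □

### 3.3. Convergence theorem

**Theorem 1** *Suppose that (2) has a solution $x^*$ and that (7) holds. Let $r=\|x^0-x^*\|_Q$. There is a constant $C$, depending only on $\gamma$, such that Algorithm 1 has the following properties.*

*(a) For all $N\ge1$ and $u\in\operatorname{dom}g$,*

$$\|x^N-x^*\|_Q\le Cr,\qquad\sum_{k=1}^NG(x^k,u)\le C\big(r^2+\|u-x^*\|_Q^2\big).$$

*(b) The averages $\tilde x^N=\frac1N\sum_{k=1}^Nx^k$ converge to a solution, and*

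$$G(\tilde x^N,u)\le\frac CN\big(r^2+\|u-x^*\|_Q^2\big).$$

*(c) If $g+h$ is strictly convex, or if $x^k-x^{k-1}\to0$, then $\{x^k\}$ converges to a solution.*

*(d) If $g+h-\frac\mu2\|\cdot\|_Q^2$ is convex for some $\mu>0$, then $\|x^k-x^*\|_Q\le\epsilon r$ whenever $0<\epsilon<1$ and $k\ge C(1+1/\mu)\log(2/\epsilon)$.*

**Proof.** Summing (12) gives

$$4\sum_{k=1}^NG(x^k,u)\le2G(x^1,u)+2G(x^N,u)+\|x^1-u\|_Q^2+2\sum_{k=2}^N\Delta_k.$$

Thus (a) follows from (10) and Proposition 1.

The estimate in (b) follows by convexity. It shows that every accumulation point of $\{\tilde x^N\}$ is a solution. For any solution $u$, (12) and $\sum\Delta_k<\infty$ imply that $\|x^k-u\|_Q$ converges. Hence, for two accumulation points $u,u'$ of $\{\tilde x^N\}$, the sequence $(u-u')^TQx^k$ converges. Its averages have the same limit, so $(u-u')^TQu=(u-u')^TQu'$ and $u=u'$. This proves (b).

By (a), $G(x^k,x^*)\to0$. If $g+h$ is strictly convex, then $x^*$ is the only minimizer of $G(\cdot,x^*)$, and the bounded sequence $\{x^k\}$ converges to it. If $x^k-x^{k-1}\to0$, then by (10) any accumulation point $u$ of $\{x^k\}$ is a solution. The convergent sequence $\|x^k-u\|_Q$ must then tend to zero. This proves (c).

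In case (d), $G(x,x^*)\ge\frac\mu2\|x-x^*\|_Q^2$. Let $C$ be the constant of (a). Since (a) also applies with $x^k$ as the starting point,

$$N\|x^N-x^*\|_Q^2\le C^2\sum_{k=1}^N\|x^k-x^*\|_Q^2\le\frac{2C^3}\mu r^2.$$

So the error is halved every $\lceil8C^3/\mu\rceil$ iterations, and grows by at most the factor $C$ in between. Enlarging $C$ gives (d). □

**Remark 1** If $g$ is strongly convex with Euclidean modulus $\mu>0$, then $H+\mathrm iS\preceq Q$ already implies linear convergence. Indeed, move $\frac\mu2\|x\|^2$ from $g$ to $h$ and replace $B$ by $B+\mu I$. The iterates do not change, and the matrix in (4) increases by $\mu I$.

**Remark 2** Extrapolated methods such as [4, 14] correspond to $B-B^T=2S$, and their convergence needs only the monotonicity of $\partial g$. Theorem 1 cannot be proved in that way. Let $B$ be a plane rotation through a small angle $\alpha$, and let $h=0$, so that (7) holds with $\gamma=\tan\alpha$. If $\partial g$ is replaced by the strongly monotone map $I-B$, the iteration becomes the rotation $x^k=B^Tx^{k-1}$.

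## 4. Applications

In this section, we specialize Theorem 1 to coordinate sweeps and to problems with two blocks. All constants in $O(\cdot)$ are absolute, and norms without a subscript are Euclidean.

### 4.1. Projected Gauss-Seidel method

**Theorem 2** *Suppose that $\nabla h$ has Lipschitz constant $\ell$ and that $g+h$ is strongly convex with modulus $\mu$. Let $B=\delta I+L$ with $\delta=\ell+3\|L\|>0$. Then Algorithm 1 reduces the distance to the solution by a factor $\epsilon$ in*

$$O\big((1+\delta/\mu)\log(2/\epsilon)\big)$$

*iterations. In particular, let $F(x)=Mx+q$ with $x^TMx\ge\mu\|x\|^2$, and take $S=(M-M^T)/2$ and $\ell=\|M\|$. Then (6) needs $O(\kappa\log(2n)\log(2/\epsilon))$ sweeps, where $\kappa=\|M\|/\mu$.*

**Proof.** With $H=\ell I$, we have $H+\mathrm iS\preceq(\ell+2\|L\|)I\preceq Q/2$ and $\frac43\delta I\preceq Q\preceq\frac83\delta I$. So Theorem 1(d) applies with $\gamma=1/2$.

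Repeated bisection of the indices writes $L$ as a sum of $\lceil\log_2n\rceil$ matrices. Each consists of submatrices of $S$ lying in disjoint rows and columns. Hence $\|L\|\le\lceil\log_2n\rceil\|S\|$, and the last assertion follows from $\|S\|\le\|M\|$. □

Next consider the ordinary projected SOR method for the LCP,

$$x_j^k=\max\Big(0,\ x_j^{k-1}-\frac\omega{M_{jj}}\Big(q_j+\sum_{l<j}M_{jl}x_l^k+\sum_{l\ge j}M_{jl}x_l^{k-1}\Big)\Big). \tag{22}$$

**Corollary 1** *Let $M=D+S$ with $D$ positive diagonal and $S$ skew-symmetric, and let $\beta=\|D^{-1/2}LD^{-1/2}\|$. Then (22) converges linearly from every starting point if*

$$0<\omega<\frac2{1+2\sqrt2\,\beta}.$$

*For $\omega=1/(1+3\beta)$, it reduces $\|x-x^*\|_D$ by a factor $\epsilon$ in $O((1+\beta)\log(2/\epsilon))$ sweeps.*

**Proof.** Method (22) is Algorithm 1 with $B=D/\omega+L$ and $H=D$. The matrix in (4) is

$$(2/\omega-1)D+(1-\mathrm i)L+(1+\mathrm i)L^T\succeq(2/\omega-1-2\sqrt2\,\beta)D.$$

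This gives the first assertion. The second is Theorem 2 in the variables $D^{1/2}x$, with $\ell=\mu=1$. □

**Remark 3** The test mappings of [13, Section 4] are a skew part of size $\rho$ plus a separable mapping with modulus $1$. Corollary 1 applies to all their Newton subproblems, including those on which the undamped method failed. Relaxation of order $1/\rho$ restores convergence, and the bound on the number of sweeps grows only linearly in $\rho$. One may also put the separable part into $g$. Theorem 2 then solves the nonlinear problem directly by one-dimensional subproblems, with a bound independent of its quartic terms.

### 4.2. Arrow-Hurwicz method

Let $\mathcal L(y,z)=g_1(y)+z^TAy-g_2(z)$, where $g_1,g_2$ are closed, proper and convex, and $A\ne0$. The Arrow-Hurwicz method with steps $\tau,\sigma>0$ is

$$y^k=(I+\tau\partial g_1)^{-1}(y^{k-1}-\tau A^Tz^{k-1}),\qquad z^k=(I+\sigma\partial g_2)^{-1}(z^{k-1}+\sigma Ay^k). \tag{23}$$

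This is Algorithm 1 with $x=(y,z)$, $g(x)=g_1(y)+g_2(z)$, $h=0$, and

$$S=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix},\qquad B=\begin{pmatrix}I/\tau&0\\-A&I/\sigma\end{pmatrix}.$$

Here $G(x,x')=\mathcal L(y,z')-\mathcal L(y',z)$ is the usual primal-dual gap.

**Theorem 3** *Suppose that $\mathcal L$ has a saddle point, and let $s=\tau\sigma\|A\|^2$.*

*(a) If $s<2$, the iterates are bounded. Their averages converge to a saddle point and satisfy the $O(1/N)$ gap bound of Theorem 1(b), with $C$ depending only on $s$.*

*(b) If $s<2$ and $g_1$ is strictly convex, the iterates converge to a saddle point.*

*(c) If $s\le2$ and $g_1,g_2$ are strongly convex with moduli $\mu_1,\mu_2$, the convergence is linear. For $s=1$ and $\tau\mu_1=\sigma\mu_2$, the error in the norm $(\mu_1\|y\|^2+\mu_2\|z\|^2)^{1/2}$ is reduced by a factor $\epsilon$ in*

$$O\Big(\Big(1+\frac{\|A\|}{\sqrt{\mu_1\mu_2}}\Big)\log\frac2\epsilon\Big)\quad\textit{iterations.}$$

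**Proof.** The matrix $\gamma Q-\mathrm iS$ has diagonal blocks $2\gamma I/\tau$ and $2\gamma I/\sigma$, and upper right block $-(\gamma+\mathrm i)A^T$. It is positive semidefinite if and only if $4\gamma^2\ge(1+\gamma^2)s$. For $s<2$ we may take $\gamma=\sqrt{s/(4-s)}<1$, which gives (a).

For (b), write $G(x,x^*)=G_1(y)+G_2(z)$, where

$$G_1(y)=\mathcal L(y,z^*)-\mathcal L(y^*,z^*)\ge0,\qquad G_2(z)=\mathcal L(y^*,z^*)-\mathcal L(y^*,z)\ge0.$$

Both terms tend to zero along the iterates, so strict convexity gives $y^k\to y^*$. With $d^k=z^k-z^{k-1}$, we have $A(y^k-y^*)-d^k/\sigma\in\partial G_2(z^k)$. Hence

$$\|d^k\|^2/\sigma\le G_2(z^{k-1})+(d^k)^TA(y^k-y^*)\to0,$$

and Theorem 1(c) applies.

Linear convergence in (c) follows from Remark 1. For $s=1$, we have $\gamma=1/\sqrt3$ and $P\preceq Q\preceq3P$, where $P=\operatorname{diag}(I/\tau,I/\sigma)$. With the stated steps, $P=\|A\|(\mu_1\mu_2)^{-1/2}\operatorname{diag}(\mu_1I,\mu_2I)$. Theorem 1(d) completes the proof. □

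**Remark 4** For $\|A\|\ge\sqrt{\mu_1\mu_2}$, the bound in (c) has the order of the lower bound of Zhang et al. [19] for proximal methods. This order was known to be attained with extrapolation [4], for which the general step size limit is $s<4/3$ [3]. Part (a) includes alternating projected gradient descent-ascent for bilinear games on arbitrary compact convex sets.

## 5. Counterexamples

In this section, we show that the constant $1$ in (7) and the constant $2$ in Theorem 3 cannot be increased. The use of rational frequencies to limit multipliers is known; see [18]. Here we construct diverging orbits directly.

**Theorem 4** *(a) For every $\gamma>1$, there are a strongly monotone LCP and a matrix $B$ with $B-B^T=S$, $Q\succ0$ and $H+\mathrm iS\preceq\gamma Q$, for which Algorithm 1 diverges geometrically from some starting point.*

*(b) For every $s>2$, there are strongly convex $g_1,g_2$ on $R^5$ and a matrix $A$ with $\|A\|^2=s$, for which (23) with $\tau=\sigma=1$ diverges geometrically from some starting point.*

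*In both cases the averages also diverge.*

We first record a trigonometric fact.

**Lemma 4** *Let $n\ge6$ with $n\equiv2\pmod4$, and let $\theta_\pm=\pi/2\pm\pi/n$. Then $n\theta_\pm$ are multiples of $2\pi$. The numbers $c_j=\sum_\pm\sin((j+\frac12)\theta_\pm)$ satisfy $c_0>0$ and $c_0>c_j$ for $1\le j\le n-1$.*

**Proof.** The first assertion is clear. We have

$$c_j=2\sin\frac{(2j+1)\pi}4\,\cos\frac{(2j+1)\pi}{2n},$$

and the sine has modulus $1/\sqrt2$. Hence $c_0>0$ and $|c_j|<c_0$ for $1\le j\le n-2$. By periodicity, $c_{n-1}=c_{-1}=-c_0$. □

**Proof of Theorem 4.** (a) Let $\alpha=\arctan\gamma$, and choose $n$ as in Lemma 4 with $\theta_+<2\alpha$. Indices are taken modulo $n$. Define a circulant matrix by

$$(B_0)_{jl}=\sum_\pm\frac{\cos((j-l)\theta_\pm+\alpha)}{2\sin(\alpha-\theta_\pm/2)}.$$

It is normal, and its nonzero eigenvalues have arguments $\pm\alpha$. So $S=B_0-B_0^T$ satisfies $\mathrm iS\preceq\gamma(B_0+B_0^T)$.

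For $\mu,t>0$, put $F(x)=(S+\mu I)x$, $H=\mu I$ and $B=B_0+t\mathbf 1\mathbf 1^T+\mu I$, where $\mathbf 1$ is the vector of ones. These data satisfy the hypotheses of (a).

Let $x^k=\rho^ke_k$, where $e_k$ is a unit coordinate vector. Component $k+j$ of $F(x^{k-1})+B(x^k-x^{k-1})$ equals $\rho^k\big(t(1-\rho^{-1})-d_j\big)$, where

$$d_j=\rho^{-1}(B_0)_{-1,j}-(B_0+\mu I)_{j,0}.$$

At $(\rho,\mu)=(1,0)$, the formula for a difference of cosines gives $d_j=c_j$. We can therefore fix $\rho>1$ and $\mu>0$ such that $d_0>0$ and $d_0>d_j$ for $1\le j\le n-1$. Take $t=d_0/(1-\rho^{-1})$. Then component $k$ vanishes and all other components are positive. Thus $\{x^k\}$ is generated by Algorithm 1. The iterates are nonnegative and grow geometrically, so their averages diverge too.

(b) Choose $n$ as in Lemma 4 so that $\eta=\sqrt s-2\sin(\theta_+/2)>0$. Identify $R^5$ with $R\times\mathbb C^2$, and put

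$$b_\pm=2\sin(\theta_\pm/2)+\eta,\qquad A=\operatorname{diag}(0,b_-,b_+),\qquad U=\operatorname{diag}(1,-\mathrm ie^{\mathrm i\theta_-/2},-\mathrm ie^{\mathrm i\theta_+/2}).$$

Then $\|A\|^2=s$. Let $\xi^k=(t,e^{\mathrm ik\theta_-},e^{\mathrm ik\theta_+})$, $y^k=\rho^{2k}\xi^k$ and $z^k=\rho Uy^k$. Direct substitution gives

$$y^{k-1}-y^k-A^Tz^{k-1}=Vy^k,\qquad z^{k-1}-z^k+Ay^k=Vz^k, \tag{24}$$

where $V=\operatorname{diag}(\rho^{-2}-1,V_-,V_+)$ and

$$V_\pm=\rho^{-2}e^{-\mathrm i\theta_\pm}-1+\mathrm ib_\pm\rho^{-1}e^{-\mathrm i\theta_\pm/2}.$$

The real inner product of $(V-\mu I)\xi^k$ with $\xi^{k+j}$ equals $d_j-(1-\rho^{-2}+\mu)t^2$, where

$$d_j=\sum_\pm\operatorname{Re}\big((V_\pm-\mu)e^{-\mathrm ij\theta_\pm}\big).$$

At $(\rho,\mu)=(1,0)$, we have $V_\pm=\mathrm i\eta e^{-\mathrm i\theta_\pm/2}$ and $d_j=\eta c_j$. Fix $\rho>1$ and $\mu>0$ such that $d_0$ is still positive and largest. Then choose $t>0$ with $(1-\rho^{-2}+\mu)t^2=d_0$.

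Let $K$ be the cone generated by $\xi^0,\ldots,\xi^{n-1}$. By the choice of $t$, the vector $(V-\mu I)y^k$ is normal to $K$ at $y^k$. Since $U$ is orthogonal and commutes with $V$, the vector $(V-\mu I)z^k$ is normal to $UK$ at $z^k$.

Let $g_1$ and $g_2$ be $\frac\mu2\|\cdot\|^2$ plus the indicator functions of $K$ and $UK$, respectively. Then (24) is exactly (23). The first coordinate of $y^k$ is $t\rho^{2k}$, so the iterates and their averages diverge. □

The next example explains why (6) sweeps over the skew part only.

**Example 1** Let $0<\mu<1$ and

$$M=\begin{pmatrix}1+\mu&2&0\\0&1+\mu&2\\2&0&1+\mu\end{pmatrix},\qquad q=-M\mathbf 1.$$

The modulus is $\mu$, and $\kappa=1+3/\mu$. The projections are inactive near the solution $\mathbf 1$. Since $M$ has the eigenvalue $\mu+\mathrm i\sqrt3$, the projection method has local convergence factor at least $\sqrt{1-\mu^2}$ for every step size.

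The same holds for (22) with any $\omega>0$. Put $t=\omega/(1+\mu)$ and $b=1-\omega$. The eigenvalues $\zeta_j$ of the iteration matrix are the roots of $(\zeta-b)^3+8t^3\zeta$. Suppose that their largest modulus $r>0$ is at most $1$. Then

$$0\le\prod_{j<l}(r^2-\zeta_j\zeta_l)=(r^2-b^2)^3-8t^3r^4.$$

Hence $b^2\le r^2(1-2t)$, and in particular $1-2t\ge0$. From $2b=(1-\mu)+(1+\mu)(1-2t)$ we get $b>0$ and $b^2\ge(1-\mu^2)(1-2t)$. Therefore $r^2\ge1-\mu^2$.

Both methods thus need at least order $\kappa^2$ iterations per digit, while (6) needs $O(\kappa)$ by Theorem 2.

## 6. Concluding remarks

For problems of the form (2), a Gauss-Seidel treatment of the skew part allows steps that do not depend on the modulus of strong monotonicity. It removes one power of the condition number from the contraction bound, up to a factor $\log n$ for coordinate sweeps. No compactness, strict complementarity or extrapolation is needed.

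Two questions are not settled here. First, Theorem 4 uses a nontriangular splitting in (a) and polyhedral cones in (b). For coordinate sweeps on the orthant, the best constant may be larger. Second, the proof needs a constant skew part. For a general strongly monotone mapping, our results apply to the linear subproblems of Newton's method, but not to the nonlinear Gauss-Seidel iteration itself.
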